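# Near-Optimal Private Signaling on $n$ Parallel Links with Degree-$D$ Latencies: $\Theta(n^{2D/(D+1)})$ Atoms per State in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a non-atomic routing game with an uncertain state, in which a planner privately recommends routes to a fraction $\nu>0$ of the agents. Link latencies are polynomials of degree at most $D$ with non-negative coefficients. In each state, the planner randomizes over flows, called atoms. Zhu and Savla bounded the number of atoms of an optimal obedient policy. They asked whether the bound can be tightened, and how much is lost by diagonal policies, which use one atom per state. For fixed $D$ and $\nu$, and fixed small $\varepsilon$, we show that $\Theta(n^{2D/(D+1)})$ atoms per state are sufficient, and in the worst case necessary, to come within a factor $1+\varepsilon$ of the optimal social cost on $n$ parallel links. Obedience is exact throughout. Under full participation, networks with at most $n$ routes and $n$ links have a sharp threshold. One atom per state guarantees a ratio equal to the price of anarchy, whereas every fixed ratio strictly between one and the price of anarchy requires $\Theta(n^{2D/(D+1)})$ atoms per state. The loss of diagonal policies under full participation approaches the price of anarchy even on parallel networks. The lower bounds use up to $n$ states.

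## I. Introduction

A route recommendation system which observes the state of a traffic network can reduce congestion by controlling what the agents learn. The simplest such system maps every state to one flow and recommends routes in the corresponding proportions. A more general system draws the flow itself at random. An agent's recommendation is then informative both about the state and about where the other agents have been sent. The flows over which the system randomizes are the *atoms* of its policy. Their number determines the size of the policy, and of the optimization problem used to design it.

Zhu and Savla [1] showed that, for $n$ routes and latencies of degree $D$, an optimal obedient policy needs at most $\binom{D+n}{D+1}$ atoms per state. They also showed that one atom per state suffices for two affine links, and their simulations suggested that such *diagonal* policies might suffice more widely. They left open both a tighter bound and the sub-optimality of diagonal policies. Koessler, Scarsini and Tomala [2, proof of Lemma 1] obtain $n^2+1$ atoms per state, under full participation, from Carathéodory's theorem. Related finite-support reductions appear in [3], [4].

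Policies with one flow per state are common in the literature, e.g., [5], [6]. It is noted in [5] that this restriction is harmless when the system optimum is attainable, but that randomization can help otherwise. The price of anarchy [7] is known to bound the gains from signaling [8], [9]. These works do not determine how much of the gain is due to randomization, or how many atoms are needed to retain it.

We show that the answer is governed by the exponent $2D/(D+1)$. The order of the number of atoms on $n$ parallel links compares as follows.

| Atoms per state | Affine ($D=1$) | BPR ($D=4$) | Fixed $D$ |
|---|---|---|---|
| Sufficient for optimality [1] | $n^2$ | $n^5$ | $n^{D+1}$ |
| Sufficient for optimality [2] | $n^2$ | $n^2$ | $n^2$ |
| Sufficient for near-optimality (Theorem 1) | $n$ | $n^{8/5}$ | $n^{2D/(D+1)}$ |

The last row is tight over the class of latencies of degree at most $D$ with non-negative coefficients (Theorem 2).

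The key observation for the upper bound is that the obedience constraints need not be preserved one by one. We sparsify an optimal policy, let the agents re-equilibrate, and recommend the routes that they then choose. It suffices to control one linear functional per link and monomial, and only in mean square. We do so by combining spectral sparsification [10], a change of density of the kind used for subspaces of $L_p$ [11], and a greedy form of Maurey's averaging argument [12]. For the lower bound, we identify routes with the points of $\mathbb F_q^{D+1}$ and the atoms of a good policy with lines. There are $q^{D+1}$ points and about $q^{2D}$ lines, which accounts for the exponent.

One may compare these results with those on sparse correlated equilibria. In two-player games with $n$ actions and bounded payoffs, support $\Theta(\log^2 n)$ is necessary and sufficient when the incentive constraints may be violated by a small additive constant [13], [14]. In our setting the incentive constraints hold exactly, the error in cost is multiplicative, and the latency coefficients are not bounded.

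In summary, the paper makes three contributions. First, it gives an upper bound on the number of atoms for near-optimality on every single origin-destination network, at every participation rate. Second, it gives a matching lower bound on parallel networks. Third, it shows that, under full participation, policies with too few atoms can lose the entire price of anarchy, and it determines the worst-case loss of diagonal policies.

Section II formulates the problem. Section III states the bounds on the number of atoms and the result on diagonal policies. Section IV gives the threshold for non-parallel networks, and Section V concludes. All proofs are in the Appendix.

**Notations:** $[n]:=\{1,\dots,n\}$, and $\mathcal P_n(\lambda)$ is the set of non-negative vectors in $\mathbb R^n$ with sum $\lambda$. For a measure $\lambda$, we write $\lambda[\psi]$ for $\int\psi\,d\lambda$. Vector norms $\|\cdot\|_p$ are not normalized. Throughout, $D\ge1$ and $p:=D+1$.

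## II. Problem Formulation and Preliminaries

We use the model of [1]. A unit demand travels between one origin and one destination, in a network with $n$ routes and $k$ links. For a parallel network, $k=n$. The state $\omega$ is drawn from a commonly known prior on $s$ states, and link $e$ has latency
$$\ell_{\omega,e}(f)=\sum_{d=0}^D\alpha_{d,\omega,e}f^d .$$

**Assumption 1.** All the coefficients $\alpha_{d,\omega,e}$ are non-negative.

The network, latencies, prior and a participation rate $\nu\in(0,1]$ together form an *instance of degree $D$*. Assumption 1 is always in force.

### A. Private Signaling Policies

A policy $\pi$ assigns to each state a distribution $\pi_\omega$ on $\mathcal P_n(\nu)$. The planner draws $x\sim\pi_\omega$ and recommends route $i$ to a volume $x_i$ of agents. The other agents induce a fixed flow $y\in\mathcal P_n(1-\nu)$. Let $L_i$ be the latency of route $i$ in state $\omega$ under the flow $x+y$. The pair $(\pi,y)$ is *obedient* if
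$$\mathbb E[x_i(L_i-L_j)]\le0,\qquad y_i\,\mathbb E[L_i-L_j]\le 0,\qquad i,j\in[n].\tag{1}$$
Its social cost is $J(\pi,y):=\mathbb E\sum_i(x_i+y_i)L_i$.

Let $J^*$ be the least cost of an obedient pair. It is attained by a finitely supported policy [1, Theorem 1 and Section IV]. Let $J^*_m$ be the least cost when every $\pi_\omega$ has at most $m$ atoms. Thus $J_1^*$ is the optimal cost of a diagonal policy.

**Remark 1.** In [1], atoms are counted over all states together. A lower bound on the number of atoms per state applies to that count as it stands. An upper bound is to be multiplied by $s$.

### B. Responses to a Policy

Put $x_0:=1-\nu$. A *response* is a tuple $\sigma=(\sigma_0,\dots,\sigma_n)$ of distributions on routes. Agents who are recommended $i$ split according to $\sigma_i$, and non-participants split according to $\sigma_0$. The resulting flow on link $e$ is
$$h^\sigma_e(x)=\sum_{i=0}^n x_i\sum_{j\ni e}\sigma_{ij}.$$
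We call a linear function of $(x_0,\dots,x_n)$ with non-negative coefficients a *form*. For $k$-tuples of forms $f$ and $h$, let
$$Q(f,h):=\sum_e\ell_{\omega,e}(f_e)\,h_e .$$
The next lemma is a version of the potential argument and revelation principle in [1], [5].

**Lemma 1.** *Let $\pi$ be finitely supported.*

*(i) If $(\pi,y)$ is obedient, then its link flows $f$ are those of a response, and $\mathbb E\,Q(f,f)\le\mathbb E\,Q(f,h^\sigma)$ for all $\sigma$.*

*(ii) There is a response whose link flows $g$ satisfy $\mathbb E\,Q(g,g)\le\mathbb E\,Q(g,h^\sigma)$ for all $\sigma$. Moreover, some obedient pair has cost $\mathbb E\,Q(g,g)$ and has no more atoms than $\pi$ in any state.*

The price of anarchy for degree $d$ is [7]
$$\rho_d:=\bigl(1-d(d+1)^{-(d+1)/d}\bigr)^{-1},$$
so that $\rho_1=4/3$. We also use
$$\rho_d(\nu):=\frac{\nu+(d+2)(1-\nu)}{\nu/\rho_d+(d+2)(1-\nu)} .$$
This exceeds one for every $\nu>0$. It satisfies $\rho_d(1)=\rho_d$ and $\rho_1(\nu)=1+\nu/(12-9\nu)$.

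## III. The Number of Atoms of Near-Optimal Private Signaling Policies

### A. An Upper Bound

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1]$ and every instance of degree $D$ with $n$ routes and $k$ links,*
$$J_m^*\le(1+\varepsilon)J^*\qquad\text{whenever}\qquad m\ge C D^9\varepsilon^{-8}\,n\,k^{\frac{D-1}{D+1}} .$$

The bound does not depend on the number of states, the prior, the coefficients or $\nu$. For parallel networks, it is of order $n^{2D/(D+1)}$.

### B. A Matching Lower Bound

**Theorem 2.** *For every $D$ and $\varepsilon>0$, there is $c>0$ with the following property. For all sufficiently large $n$ and all $\nu\in(0,1]$, some instance of degree $D$ on a parallel network, with at most $n$ links and at most $n$ states, has $J^*>0$ and*
$$J_m^*\ge(\rho_1(\nu)-\varepsilon)J^*\qquad\text{for all } m\le c\,n^{2D/(D+1)} .$$

**Remark 2.**

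(i) Fix $D$, $\nu$ and $0<\varepsilon<\nu/(12-9\nu)$. By Theorems 1 and 2, the least $m$ which guarantees $J_m^*\le(1+\varepsilon)J^*$ on all parallel networks with at most $n$ links is $\Theta(n^{2D/(D+1)})$.

(ii) In the instances of Theorem 2, latencies depend on flow in only one state. The proof restricts the number of atoms only in that state.

The instances refine Pigou's example. There is a set $A$ of slow routes and a set $B$ of fast but congestible routes. Auxiliary states deter an agent who is recommended $a\in A$ from every deviation, except those to a set $\Gamma(a)\subseteq B$. States which penalize particular links were used earlier in the reduction of [8].

To keep the agent on $a$, the planner must correlate this recommendation with congestion on each route in $\Gamma(a)$. The next result provides sets for which this is cheap with many atoms, but not with few. In it, $\xi$ describes where the slow traffic is sent, and $\zeta$ is a small extra load on the fast routes.

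**Proposition 1.** *For every $D$ and $\delta\in(0,1/4]$, there is $c>0$ such that, for all sufficiently large $n$, there exist disjoint sets $A,B$ with $|A|+|B|\le n-2$, non-empty sets $\Gamma(a)\subseteq B$ for $a\in A$, constants $\kappa,\gamma\ge0$, and a finitely supported random pair $(\xi,\zeta)\in\mathbb R^A_{\ge0}\times\mathbb R^B_{\ge0}$ with $\|\xi\|_1=1$, satisfying the following.*

*(i) $\mathbb E\,\xi_a=1/|A|$ for all $a$. Each of $\kappa\xi_a^D$, $\|\zeta\|_1$, $|B|\|\zeta\|_2^2$, $\gamma\|\zeta\|_p^p$ and $\gamma|B|^{-D}$ is always at most $\delta$.*

*(ii) $\mathbb E[\xi_a\varphi(\zeta_b)]\ge2/|A|$ for all $b\in\Gamma(a)$, where $\varphi(u)=|B|u$ if $D=1$, and $\varphi(u)=\gamma u^D$ if $D\ge2$.*

*(iii) Let $x\in\mathbb R^A_{\ge0}$ be a random vector taking at most $c\,n^{2D/(D+1)}$ values, with $\|x\|_1\le1$ and $\kappa\,\mathbb E\|x\|_p^p\le1$. Then there are $A'\subseteq A$ with $|A\setminus A'|\le\delta|A|$ and distributions $\sigma_a$ on $\Gamma(a)$, $a\in A'$, depending only on the law of $x$, such that $W:=\sum_{a\in A'}x_a\sigma_a$ satisfies*
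$$\mathbb E\bigl[|B|\|W\|_2^2-\|W\|_1^2\bigr]\le8\delta,\qquad \gamma\,\mathbb E\|W\|_p^p\le\delta .\tag{2}$$

Part (iii) says that, against a policy with few atoms, the agents on $A'$ have a deviation which spreads almost evenly over $B$. Concentrated congestion cannot deter it cheaply.

### C. Diagonal Atomic Private Signaling Policies

**Theorem 3.** *Every instance of degree $D$ satisfies $J_1^*\le\rho_DJ^*$. For $\nu=1$, the constant $\rho_D$ cannot be lowered, even for parallel networks.*

**Remark 3.** The upper bound is achieved by revealing the state to the participants, as observed for full participation in [8], [9]. The new part is tightness. Under full participation, the best diagonal policy has the same worst-case guarantee as full information.

## IV. Extension to Non-Parallel Networks

If the fast routes share one additional link, then the loss in Theorem 2 grows, for $\nu=1$, to the full price of anarchy.

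**Theorem 4.** *Theorem 2 holds with $\rho_D(\nu)$ in place of $\rho_1(\nu)$ if series-parallel networks with at most $n$ routes and at most $n$ links are allowed.*

Theorems 1, 3 and 4 together give the following threshold.

**Corollary 1.** *Fix $D$ and $\varrho>1$. Let $m(n)$ be the least $m$ such that $J^*_m\le\varrho J^*$ for all instances of degree $D$ with $\nu=1$, at most $n$ routes and at most $n$ links. Then $m(n)=1$ if $\varrho\ge\rho_D$, and $m(n)=\Theta(n^{2D/(D+1)})$ if $\varrho<\rho_D$.*

## V. Conclusion and Future Work

Allowing a small relative error in cost reduces the number of atoms per state on parallel networks to order $n^{2D/(D+1)}$, and no further. In particular, the optimality of diagonal policies on two affine links is far from the worst case on large networks.

Several questions remain. We have not optimized the dependence on $\varepsilon$ in Theorem 1, and we do not claim that $\rho_D(\nu)$ is the largest possible loss when $\nu<1$. Our lower bounds use a growing number of states, and the behavior for a fixed number is open. Finally, the proof of Theorem 1 starts from an optimal policy. It reduces the size of the polynomial optimization problem in [1], but does not give an efficient algorithm for solving it.

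## Appendix

### A. Proof of Lemma 1

(i) The flows $f$ arise when the participants obey and $(1-\nu)\sigma_0=y$. For any response, $\mathbb E\,Q(f,h^\sigma)=\sum_{i\ge0}\sum_j\sigma_{ij}\mathbb E[x_iL_j]$. By (1), this is at least $J(\pi,y)$.

(ii) Let $\sigma$ minimize $\mathbb E\sum_e\int_0^{h_e^\sigma}\ell_{\omega,e}(u)\,du$ over the compact convex set of responses, and put $g=h^\sigma$. The stated inequality is the first-order optimality condition.

Replace each atom $x$ by $\sum_{i\ge1}x_i\sigma_i$, and put $y=(1-\nu)\sigma_0$. This pair has link flows $g$. Apply the inequality to the response obtained by moving the mass of route $j$ to route $j'$ in each of $\sigma_1,\dots,\sigma_n$. This gives the first condition in (1) for $(j,j')$. Making the same change in $\sigma_0$ alone gives the second. ∎

### B. Proof of Theorem 1

We use the theorem of Batson, Spielman and Srivastava [10, Theorem 3.1] in the following form. Let $\pi$ be a finitely supported non-negative measure, $\mathcal V$ a linear space of functions on its support, and $\eta\in(0,1)$. Then there is a non-negative measure $\lambda$, on $O(\eta^{-2}\dim\mathcal V)$ points of that support, such that
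$$(1-\eta)\,\pi[v^2]\le\lambda[v^2]\le(1+\eta)\,\pi[v^2],\qquad v\in\mathcal V.\tag{3}$$

*One may additionally require $\lambda[\psi]=\pi[\psi]$ for any one given function $\psi$.* To see this, apply the theorem separately on $\{\psi\ge0\}$ and $\{\psi<0\}$, with accuracy $\eta/3$ and with $\sqrt{|\psi|}$ added to $\mathcal V$. Then rescale each part so that it integrates $|\psi|$ exactly. The total distortion lies between $\frac{1-\eta/3}{1+\eta/3}\ge1-\eta$ and $\frac{1+\eta/3}{1-\eta/3}\le1+\eta$.

**Lemma 2.** *Fix a state, a finitely supported distribution $\pi$ on $\mathcal P_n(\nu)$, a tuple of forms $f$, and $\eta\in(0,1/3]$. Put $J=\pi[Q(f,f)]$ and $K=k^{(D-1)/(D+1)}$. There is a distribution $\pi'$, on $O(DnK\eta^{-4})$ atoms of $\pi$, such that $\pi'[Q(f,f)]\le(1+3\eta)J$ and, for every tuple of forms $h$,*
$$\pi'[Q(f,h)]\ge(1-2\eta)\,\pi[Q(f,h)]-5\eta J-\eta\,\pi'[Q(h,h)].\tag{4}$$

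*Proof.* We omit $\omega$, and regard all functions as defined on the support of $\pi$.

*Change of density.* Let $F_{d,e}=\pi[f_e^{d+1}]^{1/(d+1)}$ and $I=\{(d,e): d\ge1,\ \alpha_{d,e}F_{d,e}>0\}$. The terms of $Q(f,h)$ with $d\ge1$ and $(d,e)\notin I$ vanish. For $d\in[D]$ and $(d,e)\in I$, define
$$G_d=\Bigl(1+\frac1k\sum_{e:(d,e)\in I}(f_e/F_{d,e})^{d+1}\Bigr)^{\frac1{d+1}},\qquad \phi_{d,e}=f_e^d\,G_d^{-(d-1)/2}.$$
Then $\pi[G_d^{d+1}]\le2$ and $f_e\le k^{1/(d+1)}F_{d,e}G_d$. Since $\phi_{d,e}^2=f_e^{d+1}(f_e/G_d)^{d-1}$, we obtain the pointwise bound
$$\sum_I\alpha_{d,e}F_{d,e}^{1-d}\phi_{d,e}^2\le K\,Q(f,f).\tag{5}$$

Let $\mathcal V_d$ be the span of the functions $G_d^{(d-1)/2}x_i$, $0\le i\le n$. Let $\mathcal V$ be spanned by all the $\mathcal V_d$ and by the functions $1$, $\sqrt{Q(f,f)}$, $\sqrt{x_i}$ and $G_d^{(d+1)/2}$. Its dimension is $O(Dn)$. Call a measure *faithful* if it satisfies (3) for this $\mathcal V$.

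*Averaging.* Consider the Hilbert space of tuples $u=(u_{d,e})_I$ with $u_{d,e}\in\mathcal V_d$, with the norm and linear functionals
$$\|u\|^2=\sum_I\alpha_{d,e}F_{d,e}^{d-1}\pi[u_{d,e}^2],\qquad \Phi_\lambda(u)=\sum_I\alpha_{d,e}\lambda[\phi_{d,e}u_{d,e}].$$
By Cauchy–Schwarz, (3) and (5), $\|\Phi_\lambda\|\le2\sqrt{KJ}$ for every faithful $\lambda$, and $\|\Phi_\pi\|\le\sqrt{KJ}$.

Let $M=\lceil9K/\eta^2\rceil$. Choose faithful measures $\lambda_1,\dots,\lambda_M$ in turn, each on $O(Dn\eta^{-2})$ points, such that $\Phi_{\lambda_j}-\Phi_\pi$ is orthogonal to $\sum_{i<j}(\Phi_{\lambda_i}-\Phi_\pi)$. This is possible because, if $u$ represents the latter functional, orthogonality is the single condition $\lambda_j[\psi]=\pi[\psi]$ for $\psi=\sum_I\alpha_{d,e}\phi_{d,e}u_{d,e}$. The average $\lambda$ of these measures is faithful, and
$$\|\Phi_\lambda-\Phi_\pi\|\le3\sqrt{KJ/M}\le\eta\sqrt J .$$

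*Conclusion.* Given $h$, take $u_{d,e}=G_d^{(d-1)/2}h_e$, so that $\phi_{d,e}u_{d,e}=f_e^dh_e$. Faithfulness and the inequality $a^{d-1}b^2\le a^{d+1}+b^{d+1}$ give
$$\|u\|^2\le2\sum_I\alpha_{d,e}\lambda\bigl[(F_{d,e}G_d)^{d-1}h_e^2\bigr]\le8J+2\lambda[Q(h,h)].$$
Hence $|\Phi_\lambda(u)-\Phi_\pi(u)|\le\eta\,(3J+\lambda[Q(h,h)])$. For the terms with $d=0$, we have $\lambda[h_e]\ge(1-\eta)\pi[h_e]$, because $\sqrt{x_i}\in\mathcal V$ and $h_e$ has non-negative coefficients. Therefore
$$\lambda[Q(f,h)]\ge(1-\eta)\pi[Q(f,h)]-3\eta J-\eta\lambda[Q(h,h)].$$
Also, $\lambda[Q(f,f)]\le(1+\eta)J$ and $|\lambda[1]-1|\le\eta$. The distribution $\pi'=\lambda/\lambda[1]$ thus satisfies both claims. ∎

Now let $(\pi,y)$ be a finitely supported optimal pair, with link flows $f$. Let $\theta\in(0,1/2]$, and apply Lemma 2 in every state with $\eta=\theta^2$. Write $\mathbb E'$ for expectation under the resulting policy $\pi'$. Let $g$ be given by Lemma 1(ii) for $\pi'$, and put $J'=\mathbb E'Q(g,g)$. It suffices to bound $J'$.

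By Lemma 1, $\mathbb E\,Q(f,g)\ge J^*$ and $J'\le\mathbb E'Q(g,f)$. Averaging (4) over the states gives $\mathbb E'Q(f,g)\ge(1-7\eta)J^*-\eta J'$. Together with $\mathbb E'Q(f,f)\le(1+3\eta)J^*$, this yields
$$\mathbb E'\sum_e\bigl(\ell_{\omega,e}(g_e)-\ell_{\omega,e}(f_e)\bigr)(g_e-f_e)\le10\eta J^*+\eta J'.$$

For every latency function $\ell$ and all $u,v\ge0$,
$$\ell(v)u\le(1+\theta)^D\ell(u)u+\theta^{-1}(\ell(v)-\ell(u))(v-u).$$
Indeed, if $v\le(1+\theta)u$ then $\ell(v)\le(1+\theta)^D\ell(u)$, and otherwise $u\le(v-u)/\theta$. Consequently,
$$J'\le\mathbb E'Q(g,f)\le\bigl((1+\theta)^D(1+3\theta^2)+10\theta\bigr)J^*+\theta J'.$$
Taking $\theta$ to be a small absolute multiple of $\varepsilon/D$ gives $J'\le(1+\varepsilon)J^*$, with $O(D^9\varepsilon^{-8}nK)$ atoms per state. ∎

### C. Proof of Theorems 2 and 4

**The instance.** Take the objects of Proposition 1 for a small $\delta$. The routes are $A\cup B\cup\{*\}$. Each route has a link of its own. We measure flows in units of $\nu$, so that the participants have total volume one. Write $X=\sum_Ax_a$ and $Z=\sum_Bx_b$.

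In the *main state*, $L_a=1+\kappa x_a^D$ for $a\in A$, and $L_*=d+1$. The integer $d$ and the latencies of the routes $b\in B$ are given by one of
$$L_b=|B|x_b+\gamma x_b^D,\quad d=1,\tag{6a}$$
$$L_b=Z^D+\gamma x_b^D,\quad d=D.\tag{6b}$$
Case (6a) is a parallel network, and proves Theorem 2. In case (6b), the routes in $B$ share one further link, of latency $Z^D$. We use it for Theorem 4 when $D\ge2$. For $D=1$, Theorem 4 follows from Theorem 2. Let $T(x)=\sum_ix_iL_i$ be the total latency of a flow $x$ in the main state.

Let $z=(d+1)^{-1/d}\ge1/2$, so that $1-z+z^{d+1}=1/\rho_d$. Define the random *reference flow*
$$x^\circ_a=(1-z)\xi_a,\qquad x_b^\circ=\frac{z-\|\zeta\|_1}{|B|}+\zeta_b,\qquad x^\circ_*=0 .$$
Under this flow, $L_a\le1+\delta$ and $L_b\ge\varphi(\zeta_b)$. Parts (i) and (ii) of Proposition 1 therefore give
$$\mathbb E[x_a^\circ L_a]\le1/|A|,\qquad \mathbb E[x_a^\circ(L_a-L_b)]\le0\quad\text{for } b\in\Gamma(a).\tag{7}$$
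Part (i) also gives $\gamma\sum_B(x_b^\circ)^p\le2^p\delta$ and $|B|\sum_B(x_b^\circ)^2\le z^2+\delta$. Hence, for small $\delta$,
$$T^\circ:=\mathbb E\,T(x^\circ)\le1/\rho_d+(2^p+2)\delta\le1 .$$

Put $\beta_i=\mathbb E[x_i^\circ L_i]$ for $i\in A\cup B$, and $\beta_*=d+3$. Put $\Gamma(i)=\emptyset$ for $i\notin A$. For each route $i$, add an *auxiliary state* $i$. In this state, the routes in $\{i\}\cup\Gamma(i)$ have latency zero, and all other routes have the constant latency $\beta_i$. These latencies are placed on the routes' own links. The prior is uniform on the $s=|A|+|B|+2\le n$ states.

**The non-participants.** Summed over the states, the latency of route $*$ is $\bar L=d+1+T^\circ\le d+2$, whatever the flows. Every other route has latency $d+3$ in state $*$ alone. So the second condition in (1) holds if and only if all non-participants take route $*$. They then affect no latency.

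**A good policy.** Recommend $x^\circ$ in the main state, and recommend route $i$ to all participants in state $i$. Consider the first condition in (1) for $j\ne i$, multiplied by $s$.

- If $j\notin\Gamma(i)$, then state $i$ contributes $-\beta_i$, and the main state contributes at most $\beta_i$.
- If $j\in\Gamma(i)$, then state $i$ contributes zero, and (7) applies.

The policy is thus obedient, and
$$sJ^*\le\nu T^\circ+(1-\nu)\bar L.\tag{8}$$

**Arbitrary policies.** Consider any obedient pair, and let $x$ be its random recommendation in the main state. From now on, expectations are conditional on that state. Clearly,
$$sJ\ge\nu\,\mathbb E\,T(x)+(1-\nu)\bar L>0.\tag{9}$$
In every auxiliary state other than $a$, route $a\in A$ has the largest latency of all routes. In state $a$, the difference $L_b-L_a$ is zero for $b\in\Gamma(a)$, and is $\beta_a\le1/|A|$ otherwise. Since $L_a\ge1$ in the main state, obedience implies
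$$\mathbb E[x_a(1-L_b)]\le\begin{cases}0,&b\in\Gamma(a),\\ 1/|A|,&b\in B\setminus\Gamma(a).\end{cases}\tag{10}$$

Furthermore, $T(x)\ge X+Z^{d+1}+(d+1)x_*$ and $X+Z+x_*=1$. Using $1-Z^d\le d(X+x_*)$, we get
$$1-T(x)\le Z(1-Z^d)-d\,x_*\le\min\{1-Z^d,\ dX\}.\tag{11}$$

**Policies with few atoms.** Suppose that $x$ takes at most $c\,n^{2D/(D+1)}$ values. We bound $\mathbb E\,T(x)$ from below by a number less than one, so we may assume that $\mathbb E\,T(x)\le1$. Writing $x_A,x_B$ for the restrictions of $x$, we then have $\kappa\mathbb E\|x_A\|_p^p\le1$ and $\gamma\mathbb E\|x_B\|_p^p\le1$. In case (6a), we also have $|B|\mathbb E\|x_B\|_2^2\le1$.

Apply Proposition 1(iii) to $x_A$. For $a\notin A'$, let $\sigma_a$ be uniform on $B$, and put $\widetilde W=\sum_{a\in A}x_a\sigma_a$. This vector has sum $X$, and differs from $W$ by a constant vector of sum at most one. Averaging (10) against $\sigma_a$ and summing over $a$ gives
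$$\mathbb E X\le\delta+\mathbb E\sum_b\widetilde W_bL_b .$$

By Hölder's inequality, (2) and $\gamma|B|^{-D}\le\delta$,
$$\gamma\,\mathbb E\sum_b\widetilde W_bx_b^D\le\bigl(\gamma\mathbb E\|\widetilde W\|_p^p\bigr)^{1/p}\le2\delta^{1/p}.$$
In case (6b), the rest of $\sum_b\widetilde W_bL_b$ equals $XZ^D$. In case (6a), it equals
$$XZ+|B|\sum_b\bigl(W_b-\|W\|_1/|B|\bigr)x_b,$$
and the second term has expectation at most $\sqrt{8\delta}$, by Cauchy–Schwarz and (2). In both cases,
$$\mathbb E[X(1-Z^d)]\le\delta':=\delta+2\delta^{1/p}+\sqrt{8\delta}.$$

The minimum in (11) is at most $\sqrt{dX(1-Z^d)}$. Jensen's inequality now gives $\mathbb E\,T(x)\ge1-\sqrt{d\delta'}$. By (8) and (9),
$$\frac{J_m^*}{J^*}\ge\frac{\nu(1-\sqrt{d\delta'})+(1-\nu)\bar L}{\nu(1/\rho_d+(2^p+2)\delta)+(1-\nu)\bar L}.$$
Since $1\le\bar L\le d+2$, this is at least $\rho_d(\nu)-\varepsilon$, for all $\nu$, once $\delta$ is small in terms of $D$ and $\varepsilon$. ∎

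### D. Proof of Proposition 1 for $D=1$

Let $\kappa=\gamma=0$, $t=\lceil4/\delta\rceil$, $\Delta=\lfloor n/(4t)\rfloor$, $|A|=\lfloor n/2\rfloor$ and $B=[\Delta]\times[t]$. Let each $\Gamma(a)$ be the graph of an independent, uniformly random function $[\Delta]\to[t]$. By Chernoff's bound and a union bound, for large $n$ we can fix an outcome with $|\Gamma(a)\cap\Gamma(a')|\le(1+\delta)\Delta/t$ for all $a\ne a'$.

Choose $a$ uniformly at random. Let $\xi$ be the unit vector at $a$, and let $\zeta$ equal $2/|B|$ on $\Gamma(a)$ and zero elsewhere. Then $\|\zeta\|_1=2/t$ and $|B|\|\zeta\|_2^2=4/t$. Parts (i) and (ii) follow.

Let $\sigma_a$ be uniform on $\Gamma(a)$. If $u\in[0,t^{-2}]^A$ and $\|u\|_1\le1$, then
$$|B|\Bigl\|\sum_au_a\sigma_a\Bigr\|_2^2\le(1+\delta)\|u\|_1^2+t\|u\|_2^2\le\|u\|_1^2+2\delta.\tag{12}$$
For (iii), let $x$ take at most $\delta|A|/t^2$ values. Let $A'$ consist of those $a$ for which $x_a\le t^{-2}$ always. Each value of $x$ excludes at most $t^2$ routes, so $|A\setminus A'|\le\delta|A|$. Then (12) gives (2). ∎

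### E. Proof of Proposition 1 for $D\ge2$

**Lines and labels.** Let $\Lambda\ge2p/\delta^2$ and $t\ge\Lambda$ be powers of two depending only on $D$ and $\delta$. The value of $t$ is fixed in (14) below. Let $q$ be the largest power of two with $2q^p+2\le n$, and put
$$N=q^p,\qquad \Delta=\Lambda q^D,\qquad R=\Delta/t,\qquad r=\lceil\log q\rceil .$$
Asymptotic statements refer to $q\to\infty$.

Let $A=\mathbb F_q^p$, and let $B$ be a disjoint set of size $N$. Fix $R\le q^D$ directions, and let $\mathcal L$ be the set of all $Rq^D$ affine lines in these directions. Give each line $t$ *labels*, drawn independently and uniformly from $B$. The lines through a point $a$ carry $\Delta$ labels in total. Let $n_{ab}$ be the number of these which equal $b$, and put $\Gamma(a)=\{b:n_{ab}>0\}$.

**Lemma 3.** *With probability $1-o(1)$, all of the following hold.*

*(a) $n_{ab}\le2p$ for all $a,b$.*

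*(b) $\sum_bn_{ab}n_{a'b}\le(1+\delta)\Delta^2/N$ for all $a\ne a'$.*

*(c) Any $j\le q$ lines carry at least $(t-3)j$ distinct labels.*

*(d) For every $U\subseteq A$ with $|U|\le pr$, there are at most $C(r\Lambda)^p$ tuples $(b,\tau_1,\dots,\tau_p)$ in which the $\tau_i\in\mathcal L$ are distinct, each meets $U$, and each carries $b$. Here $C$ depends only on $p$.*

*Proof.* (a) The failure probability is at most $N^2(\Lambda/q)^{2p+1}=o(1)$.

(b) Condition on the labels of the lines through $a$, and suppose that $\max_bn_{ab}\le2p$. A line through both $a$ and $a'$ contributes at most $2pt$ to the sum. The other labels at $a'$ contribute independent terms in $[0,2p]$, whose total mean is at most $\Delta^2/N$. Since $\Delta^2/N\ge q$, Chernoff's bound gives failure probability $e^{-\Omega(q)}$ for each pair.

(c) Reveal the $tj$ labels in turn. Each repeats an earlier one with conditional probability at most $tq^{-D}$. There are at most $q^{2Dj}$ sets of $j$ lines. The failure probability is thus at most $\sum_{j\ge1}q^{2Dj}2^{tj}(tq^{-D})^{3j}=o(1)$.

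(d) Fix $U$. Let $Y_b$ be the number of labels equal to $b$ on the lines meeting $U$. Then $\Pr(Y_b\ge j)\le\mu^j$, where $\mu=pr\Lambda/q$. The number of tuples is at most $p!H_1+H_2^p$, where
$$H_1=|\{b:Y_b\ge p\}|,\qquad H_2=\sum_{b:Y_b>p}Y_b .$$
Occupancy numbers are negatively associated [16]. Hence $\mathbb E\prod_b\chi(Y_b)\le\prod_b\mathbb E\chi(Y_b)$ for every non-negative non-decreasing $\chi$. With $\theta=q^{1/(2p+2)}$, this gives, for large $q$,
$$\mathbb E\,2^{H_1}\le e^{N\mu^p}=e^{(pr\Lambda)^p},\qquad \mathbb E\,\theta^{H_2}\le e^{2N(\theta\mu)^{p+1}}=e^{2(pr\Lambda)^{p+1}/\sqrt q}\le2 .$$
By Markov's inequality and $p\ge3$,
$$\Pr\bigl(H_1\ge3(pr\Lambda)^p\bigr)\le e^{-r^3},\qquad \Pr\bigl(H_2\ge4p^2(p+1)r\bigr)\le2N^{-2pr}.$$
There are at most $(N+1)^{pr}=e^{O(r^2)}$ sets $U$, so a union bound completes the proof. ∎

Fix labels satisfying (a)–(d).

**Only a few lines concentrate the flow.** Let $x\in\mathbb R^A_{\ge0}$ be a fixed vector with $\|x\|_1\le1$. We split its contributions by size, in the spirit of [17]. Call a point $a$ *large* if $x_a>1/(2r^2)$, and *small* otherwise. The *weight* $w_\tau$ of a line is the sum of $x_a$ over its small points. Call $\tau$ *heavy* if $w_\tau>1/r$, and *light* otherwise.

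Two lines share at most one point. So any $j\le2r$ lines have total weight at most $1+\binom j2/(2r^2)\le2$. It follows that there are fewer than $2r$ heavy lines, and that their total weight is at most $2$. We say that $x$ *occupies* $\tau$ if $w_\tau>1/t$. Once $r\ge t$, such lines are heavy, so $x$ occupies at most $2t$ lines.

**Lemma 4.** *Let $\mathcal L'\subseteq\mathcal L$ contain no line occupied by $x$. Let $m_{\tau b}$ be the multiplicity of $b$ among the labels of $\tau$, and put $V_b=\sum_{\tau\in\mathcal L'}m_{\tau b}\sum_{a\in\tau}x_a$. For large $q$, uniformly in $x$ and $\mathcal L'$,*
$$\|V\|_p^p\le C_p\bigl(\Lambda^p+\Delta\|x\|_p^p\bigr),\tag{13}$$
*where $C_p\ge1$ depends only on $p$, and in particular not on $t$.*

*Proof.* We bound three contributions to $V$ separately, and use the triangle inequality.

*Large points.* By Hölder's inequality,
$$\sum_b\Bigl(\sum_{a\text{ large}}n_{ab}x_a\Bigr)^p\le\sum_{a\text{ large}}x_a^p\sum_bn_{ab}\Bigl(\sum_{a'\text{ large}}n_{a'b}\Bigr)^D .$$
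Fix a large $a$. By (a), the last factor is at most $(2p)^D$, unless $n_{a'b}>0$ for some other large $a'$. There are at most $2r^2$ large points, so this factor is always at most $(4pr^2)^D$. By (b), the sum of $n_{ab}$ over the exceptional $b$ is at most $4r^2\Delta\Lambda/q$. The right-hand side is therefore at most $((2p)^D+o(1))\Delta\|x\|_p^p$.

*Small points on heavy lines.* List the heavy lines of $\mathcal L'$ by decreasing weight, and list their labels in that order. Each label adds the weight of its line to one coordinate of $V$.

The first occurrences of labels contribute to distinct coordinates. The $p$-th power of the norm of their contribution is at most $t\sum w_\tau^p\le2t^{1-D}\le2$, because none of these lines is occupied.

By (c), the first $j$ lines carry at most $3j$ repeated labels. Summation by parts shows that the repeats have total weight at most $3\sum w_\tau\le6$. The heavy lines thus contribute a vector of $p$-norm at most $8$.

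*Small points on light lines.* By (a), their contribution to $V_b$ is at most $2pS_b$, where $S_b$ is the total weight of the light lines carrying $b$. Let $M_b$ be the largest of these weights, or zero if there is none. Let $E_b$ be the sum of $w_{\tau_1}\cdots w_{\tau_p}$ over the ordered $p$-tuples of distinct such lines. Choosing the lines one at a time gives $E_b\ge(S_b-pM_b)_+^p$. Hence $S_b\le pM_b+E_b^{1/p}$, and it remains to bound $\sum_bM_b^p$ and $\sum_bE_b$.

Let $P_\tau$ be the sum of $x_ax_{a'}$ over ordered pairs of distinct points of $\tau$, so that $\sum_\tau P_\tau\le1$. For every line, either $w_\tau\le2\max_{a\in\tau}x_a$ or $w_\tau^2\le2P_\tau$. For a light line, $w_\tau^{p-2}\le1/r$. Therefore
$$\sum_bM_b^p\le t\sum_{\tau\text{ light}}w_\tau^p\le2^p\Delta\|x\|_p^p+2t/r\le2^p\Delta\|x\|_p^p+2 .$$

Next, make $p$ groups of $r$ draws, all independent. Each draw gives the small point $a$ with probability $x_a$, and gives nothing with the remaining probability. Let $U$ be the set of points drawn. One group meets a light line $\tau$ with probability $1-(1-w_\tau)^r\ge rw_\tau/2$. Hence light lines $\tau_1,\dots,\tau_p$ all meet $U$ with probability at least $\prod_i(rw_{\tau_i}/2)$. Taking expectations in (d) gives $(r/2)^p\sum_bE_b\le C(r\Lambda)^p$. Thus $\sum_bE_b\le2^pC\Lambda^p$, and (13) follows. ∎

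Now fix $t$ so large that
$$\frac{4^pC_p(\Lambda^p+\Lambda/\delta)}{t\,\delta^D}\le\delta,\tag{14}$$
and put
$$\kappa=\delta q^D,\qquad h_0=\frac{\delta}{2\Delta},\qquad \gamma=\frac{2R}{h_0^D}=\frac{2^p\Delta^p}{t\delta^D}.$$

**Parts (i) and (ii).** Choose $\tau\in\mathcal L$ uniformly at random. Let $\xi$ be the uniform distribution on $\tau$. Let $\zeta_b=h_0$ if $\tau$ carries $b$, and $\zeta_b=0$ otherwise. Then $\mathbb E\xi_a=1/N$ and $\kappa\xi_a^D\le\delta$. Also,
$$\gamma\|\zeta\|_p^p\le2Rth_0=\delta,\qquad \gamma N^{-D}=\frac{2^p\Lambda^p}{t\delta^D}\le\delta .$$
Both $\|\zeta\|_1\le th_0$ and $N\|\zeta\|_2^2=O(q^{1-D})$ tend to zero. This proves (i).

If $b\in\Gamma(a)$, then some line through $a$ carries $b$. That line alone gives
$$\mathbb E[\xi_a\gamma\zeta_b^D]\ge\frac1{Rq^D}\cdot\frac1q\cdot2R=\frac2N ,$$
which proves (ii).

**Part (iii).** Let $x$ take $m\le\delta^2\Lambda q^{2D}/(2t^2)$ values. Since $q^p\ge(n-2)/2^{p+1}$, this covers all $m\le c\,n^{2D/(D+1)}$ for some $c=c(D,\delta)>0$.

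Let $\mathcal L'$ be the set of lines occupied by no value of $x$. It omits at most $2tm$ lines. Let $A'$ be the set of points lying on at most $\delta R$ omitted lines. Then
$$|A\setminus A'|\le\frac{2tmq}{\delta R}\le\delta N .$$
For $a\in A'$, let $\sigma_a$ be the empirical distribution of the labels on the lines of $\mathcal L'$ through $a$. There are at least $(1-\delta)\Delta$ such labels.

For every value of $x$, we have $W\le2V/\Delta$ coordinatewise. Moreover, $\Delta\mathbb E\|x\|_p^p\le\Delta/\kappa=\Lambda/\delta$. By (13) and (14), $\gamma\mathbb E\|W\|_p^p\le\delta$.

Finally, $\sigma_a(b)\le n_{ab}/((1-\delta)\Delta)$. So (a) and (b) give
$$N\|W\|_2^2\le(1-\delta)^{-2}\Bigl((1+\delta)\|W\|_1^2+\frac{2pq}{\Lambda}\|x\|_2^2\Bigr).$$
By Hölder's inequality and $\|x\|_1\le1$, we have $\mathbb E\|x\|_2^2\le(\mathbb E\|x\|_p^p)^{1/D}\le1/(\delta q)$. Since $\Lambda\ge2p/\delta^2$ and $\delta\le1/4$,
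$$\mathbb E\bigl[N\|W\|_2^2-\|W\|_1^2\bigr]\le\frac{1+2\delta}{(1-\delta)^2}-1\le8\delta .$$
This proves (2). ∎

### F. Proof of Theorem 3

**Upper bound.** Minimize $\mathbb E\sum_e\int_0^{g_e}\ell_{\omega,e}(u)\,du$ over $y\in\mathcal P_n(1-\nu)$ and one flow $x^\omega\in\mathcal P_n(\nu)$ per state, where $g$ is the link flow of $x^\omega+y$. The first-order conditions show that a minimizer is an obedient diagonal pair.

Let $f$ be the link flow of an optimal pair. Its conditional mean given $\omega$ is feasible in this minimization, and $g$ depends only on $\omega$. Hence $\mathbb E\sum_e\ell_{\omega,e}(g_e)g_e\le\mathbb E\sum_e\ell_{\omega,e}(g_e)f_e$. As in [15], we now use
$$\ell(v)u\le\ell(u)u+(1-1/\rho_D)\ell(v)v,\qquad u,v\ge0,$$
which holds for each monomial of degree at most $D$. This gives $J_1^*\le\rho_DJ^*$.

**Tightness.** Take $A$, $B$, $\Gamma$ and $(\xi,\zeta)$ from Appendix D. Build the parallel instance of Appendix C with $\nu=1$, $\kappa=0$, $d=D$ and $L_b=(|B|x_b)^D$. The reference flow satisfies (7), and
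$$T^\circ\le1-z+z^p+3^p/t\le1/\rho_D+3^p\delta\le1$$
for small $\delta$. The derivation of (8)–(11) is unchanged, because $\sum_bx_bL_b\ge Z^{D+1}$ by convexity.

Let $x$ be the flow of an obedient diagonal policy in the main state. Then
$$1-T(x)\le\sum_bx_b(1-L_b).$$

Suppose first that $x_a>0$ for at least $t^2$ routes $a\in A$. By (10), $L_b\ge1$ on all their sets $\Gamma(a)$. Apply (12) with $u$ uniform on $t^2$ of these routes. By Cauchy–Schwarz, their sets cover at least $|B|/(1+2\delta)$ routes of $B$. So at most $2\delta|B|$ routes have $L_b<1$, and each of these has $x_b<1/|B|$. Hence $1-T(x)\le2\delta$.

Otherwise, put $v=\max_b(1-L_b)\ge0$. Summing (10) over the routes with $x_a>0$ gives $Xv\le t^2/|A|$. We have $1-T(x)\le v$, and $1-T(x)\le DX$ by (11). Therefore $1-T(x)\le t\sqrt{D/|A|}$, which is at most $2\delta$ for large $n$.

In both cases, (8) and (9) give $J_1^*/J^*\ge(1-2\delta)/(1/\rho_D+3^p\delta)$. This tends to $\rho_D$ as $\delta\to0$. ∎
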